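# THE RANGE OF THE TIME CONSTANT FOR CONVEX SETS AND LOWER LAYERS

Claude

*Autonomous unpublished manuscript*

Let $X_i$, $i=1,2,\dots$, be a stationary ergodic sequence of distinct points of $R^d$ with non-atomic distribution $F$. Steele showed that the limiting proportion of the points which can be chosen in convex position is at least $e$, the supremum of the $F$-measures of sets of extreme points. We determine how large the best lower bound depending on $F$ alone can be when $e\le\varepsilon$. In the plane that bound equals $e$. In $R^3$ its supremum is of exact order $\sqrt\varepsilon$. For $d\ge4$ its supremum tends to $(d-3)/(d-2)$ as $\varepsilon\downarrow0$, although it is zero when $e=0$. For lower layers, Steele's lower bound is best possible for every non-atomic $F$.

*AMS subject classifications.* Primary 60F15; Secondary 60G10, 52C10.

*Key words and phrases.* Subadditive processes, time constant, convex position, lower layers, Dilworth's theorem.

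## 1. Introduction

The size of the largest shattered subset of a stationary sample is a subadditive process. Steele [16] made this observation and proved that, under independent sampling, its time constant vanishes exactly when the uniform strong law holds. For convex sets and lower layers he also bounded the time constant of an ergodic sequence in terms of its marginal distribution. Our purpose is to find out how far those bounds can be improved.

Throughout, $F$ is a non-atomic probability measure on $R^d$, $d\ge2$. An *$F$-sequence* is a stationary ergodic sequence $X=(X_i)$ with marginal $F$ whose terms are a.s. distinct. The class $S$ is either $C$, the convex Borel sets, or $L$, the Borel lower layers for the coordinatewise order. A set is *free* for $C$ if it is in convex position, that is, if none of its points lies in the convex hull of the others. It is free for $L$ if it is an antichain. A finite set is shattered exactly when it is free, and $k(W)$ denotes the size of a largest free subset of $W$.

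By [16] the limit
$$K(X,S)=\lim_{n\to\infty}n^{-1}k(\{X_1,\dots,X_n\})$$
exists a.s. and in mean, and is constant. With $e(A)$ the set of extreme points of $A$ (for $L$, the maximal points), Steele's bounds are
$$e(F,S):=\sup_{A\in S}F(e(A))\ \le\ K(X,S)\ \le\ \sup_{A\in S}F(\partial A).\tag{1.1}$$
Distinctness is used in his proof of the lower bound. It cannot be omitted, since repeating each term of an i.i.d. sequence $m$ times, with a random phase, gives $K\le1/m$.

The two sides of (1.1) originate in Glivenko–Cantelli conditions of Ranga Rao [15] and Stute [17] for $C$, and of Blum [3] and DeHardt [6] for $L$. The independent case is now well understood. Elker, Pollard and Stute [8] gave a necessary and sufficient condition for convex sets, and general classes are described through almost surely shattered sets by Talagrand [18] and by Vapnik and Chervonenkis (see [19]). Under ergodic sampling, Nobel [14] showed that the entropy criteria can fail, and Adams and Nobel [1] proved the uniform law for countable classes of finite VC dimension. Arlotto and Steele [2] showed that dependence can change the asymptotics of the travelling salesman functional. To our knowledge, the sharpness of the lower bound in (1.1) for ergodic sequences has not been determined.

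The best lower bound which depends only on $F$ is
$$K_-(F,S)=\inf\{K(X,S):X\text{ is an }F\text{-sequence}\}.$$
To compare it with Steele's bound we put
$$\varphi_d(\varepsilon)=\sup\{K_-(F,C):F\text{ non-atomic on }R^d,\ e(F,C)\le\varepsilon\}.$$
The main results are Theorems 7.1 and 8.1, which give
$$\lim_{\varepsilon\downarrow0}\varphi_d(\varepsilon)=\frac{d-3}{d-2}\qquad(d\ge4),\tag{1.2}$$
$$\tfrac1{10}\sqrt\varepsilon\le\varphi_3(\varepsilon)\le6\sqrt\varepsilon\qquad(0<\varepsilon\le1).\tag{1.3}$$
In the plane $K(X,C)=e(F,C)$ for every $F$-sequence (Corollary 3.2). In every dimension $\varphi_d(0)=0$ (Theorem 5.3), so $\varphi_d$ jumps at the origin exactly when $d\ge4$. For lower layers there is no gap: $K_-(F,L)=e(F,L)$ (Theorem 4.2).

Section 2 expresses $K_-$ as a covering problem, and Section 3 shows that independent sampling gives the greatest time constant. Sections 4 and 5 treat lower layers and the case $e(F,C)=0$. Section 6 proves the geometric threshold theorem behind (1.2), and the last two sections prove (1.2) and (1.3).

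All measures are completed, so analytic sets are measurable. We write $\|\mu\|$ for total mass and $\mu|B$ for restriction. A compact free set equals $e(A)$ for the member $A$ of $S$ which it generates. By inner regularity, therefore, *$e(F,S)$ is the supremum of the measures of free sets*. We shall use the Jankov–von Neumann selection theorem [11, Theorem 18.1] in the following form. If $R$ is a Borel subset of a product of two standard Borel spaces, and the first space carries a finite measure, then after deletion of a null set the projection of $R$ on that space is Borel and admits a Borel selection.

## 2. The least time constant

A *cover* of a finite measure $\mu$ is a finite measure $\nu$ on the nonempty finite subsets of $R^d$ whose intensity $B\mapsto\int|W\cap B|\,\nu(dW)$ equals $\mu$. Put
$$c(\mu)=\inf\Big\{\int k(W)\,\nu(dW):\nu\text{ is a cover of }\mu\Big\}.$$
The functional $c$ is homogeneous and subadditive. Covering by singletons gives $c(\mu)\le\|\mu\|$.

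**Lemma 2.1.** $K_-(F,S)=c(F)$.

**Proof.** If $X$ is an $F$-sequence, then $1/n$ times the law of $\{X_1,\dots,X_n\}$ covers $F$. Hence $c(F)\le K(X,S)$.

Conversely, let $\nu$ cover $F$. Take independent sets $W_i$ with law $\nu/\|\nu\|$, list each in lexicographic order, and concatenate the lists. The mean length is finite, so the resulting sequence has a stationary version. This version is a tower over a Bernoulli shift and is therefore ergodic. Its marginal is $F$. Different blocks are a.s. disjoint, because they are independent and $F$ is non-atomic. Subadditivity and the strong law give
$$K\le Ek(W_1)/E|W_1|=\int k\,d\nu.\qquad\square$$

Covers will be obtained from Kellerer's duality theorem [12]. *If $\mu$ is a finite measure on $R^d$ and $R\subset(R^d)^n$ is Borel, then*
$$\sup_\gamma\gamma(R)=\inf\sum_{i=1}^n\int f_i\,d\mu,\tag{2.1}$$
*where $\gamma$ ranges over measures with all marginals $\mu$, and the $f_i$ over $[0,1]$-valued Borel functions with $\sum f_i(x_i)\ge1$ on $R$.*

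Call a set *$\theta$-rich* if each of its finite subsets $W$ satisfies $k(W)\ge\theta|W|$.

**Lemma 2.2.** *For $0<\theta<1$ there is a $\theta$-rich Borel set $B$ with $c(F)\le\theta+F(B)$.*

**Proof.** Call $W$ poor if $k(W)<\theta|W|$. Choose measures $\nu_1,\nu_2,\dots$ on the poor sets, with total intensity at most $F$, so that each has at least half of the supremum of the masses still possible at its stage. Let $\mu$ be $F$ minus their total intensity. Then $c(F)\le\theta+\|\mu\|$. Since $\|\nu_m\|\to0$, no nonzero measure on the poor sets has intensity at most $\mu$.

Let $R$ be the set of enumerations of poor $n$-element sets. The left side of (2.1) is zero, for otherwise some $n^{-1}\gamma|R$ would give such a measure. Choose admissible functions $f_i^m$ with $\sum_i\int f_i^m\,d\mu\le2^{-m}$. The Borel set on which $f_i^m\to0$ for every $i$ carries $\mu$ and contains no poor $n$-element set. The intersection of these sets over $n$ is the required $B$. $\square$

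## 3. The greatest time constant

Let $K_+(F,S)$ be the time constant of the i.i.d. sequence. For a flat $H$, write $\partial_H$ for the boundary relative to $H$.

A measure $\nu$ is *peripheral for $C$* if, for every flat $H$ of positive dimension, $\nu|H$ is carried by $\partial_HA$ for some closed convex $A\subset H$. It is *peripheral for $L$* if, for every flat $H$ of positive dimension obtained by fixing some coordinates, no two points of the support of $\nu|H$ are strictly ordered in all the remaining coordinates. Both definitions include $H=R^d$.

The decomposition along flats used below is as in [8], and the formula for $K_+$ is a geometric form of the descriptions in [18, 19]. What we add is the comparison with dependent sequences.

**Theorem 3.1.** *For $S=C$ or $L$, the time constants of the $F$-sequences form an interval. Its greatest element is*
$$K_+(F,S)=\max\{F(B):F|B\text{ is peripheral}\}.$$

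**Proof.** Remove successively the lines, planes, and higher flats which have positive remaining measure. There are countably many at each stage. We obtain flats $H_i$ and disjoint Borel sets $B_i\subset H_i$, of total measure one, such that
$$F(B_i\cap G)=0\quad\text{for every flat }G\not\supset H_i.\tag{3.1}$$

Let $X$ be an $F$-sequence, with empirical measures $F_n$, and let $W_n$ be a largest free subset of its first $n$ terms. Fix a sample point at which $F_n\to F$ weakly, $F_n(B_i)\to F(B_i)$ for all $i$, and $|W_n|/n\to K(X,S)$. Along a subsequence, $\nu_n=F_n|W_n$ converges weakly to a measure $\nu\le F$ of mass $K(X,S)$.

For any flat $H$, (3.1) gives $\liminf F_n(H)\ge F(H)$. Since $H$ is closed, $\limsup(F_n-\nu_n)(H)\le(F-\nu)(H)$. Thus $\liminf\nu_n(H)\ge\nu(H)$. Every weak limit point of $\nu_n|H$ is at most $\nu|H$, so $\nu_n|H\to\nu|H$. In particular, each point of the support of $\nu|H$ is a limit of points of $W_n\cap H$.

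Lying in the $H$-interior of the hull of finitely many other points is an open condition, as is strict order in the unfixed coordinates. Since $W_n$ is free, $\nu$ is peripheral; for $C$ one takes $A$ to be the closed convex hull of the support of $\nu|H$. With $B=\{d\nu/dF>0\}$, the measure $F|B$ is also peripheral, and $F(B)\ge K(X,S)$.

We next show that independent points from any peripheral $F|B$ are a.s. free. This gives $F(B)\le K_+$, and proves both the formula and the maximality of $K_+$.

For $C$, consider the event that $x_0$ is a convex combination, with positive coefficients, of $x_1\in B_{i_1},\dots,x_r\in B_{i_r}$. Let $H$ be the affine span of $H_{i_1},\dots,H_{i_r}$, and let $A$ be the convex set associated with $H$. On this event all the points lie a.s. in $\partial_HA$. Hence $x_1,\dots,x_r$ lie in a hyperplane of $H$ which supports $A$ at $x_0$, and which may be chosen to depend only on $x_0$. It fails to contain some $H_{i_l}$. By (3.1) and Fubini's theorem the event is null.

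For $L$, any coordinate value shared by two independent points is a.s. an atom of the corresponding marginal. A comparable pair therefore lies a.s. in one of countably many coordinate flats $H$, belongs to the support of $F|(B\cap H)$, and is strictly ordered in the unfixed coordinates. This is excluded.

Finally, replace each term of $X$, independently with probability $p$, by a fresh observation from $F$. The result is an $F$-sequence. Under the natural coupling its time constant is Lipschitz in $p$, and it passes from $K(X,S)$ to $K_+(F,S)$. Hence the values form an interval. $\square$

**Corollary 3.2.** *If $d=2$, then $K(X,C)=e(F,C)$ for every $F$-sequence.*

**Proof.** A non-atomic peripheral measure vanishes on lines and is carried by some $\partial A$. In the plane $\partial A\setminus e(A)$ lies in countably many lines. Thus $K_+(F,C)\le e(F,C)$, and (1.1) completes the proof. $\square$

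## 4. Chains and lower layers

We need a form of Dilworth's theorem for measures. Its proof follows Fulkerson's deduction [10] of Dilworth's theorem from König's, with (2.1) in place of the latter. For definable versions, in which antichains are counted rather than measured, see [4].

**Lemma 4.1.** *Let $\prec$ be a Borel strict partial order, and let $\mu$ be a finite measure which gives mass at most $a$ to each Borel antichain. For every $\delta>0$, $\mu$ has a cover by chains whose total mass is at most $a+\delta$.*

**Proof.** Suppose $f_1(x)+f_2(y)\ge1$ whenever $x\prec y$. For $0<u<1$ the set $\{f_1<u,\ f_2<1-u\}$ is an antichain, so
$$\mu(f_1\ge u)+\mu(f_2\ge1-u)\ge\|\mu\|-a.$$
Integrate over $u$, apply (2.1), and multiply the resulting measure by a constant $q<1$ close to one. We obtain a measure $\gamma$ on $\{x\prec y\}$, with both marginals at most $q\mu$, such that $\|\gamma\|\ge\|\mu\|-a-\delta$.

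Write $\gamma(dx,dy)=\mu(dx)Q(x,dy)$, where $Q(x,\cdot)$ has mass at most $q$ and is carried by $\{y:x\prec y\}$. Start the killed Markov chain with kernel $Q$ from the measure $\sigma=\mu-\mu Q$. Its trajectories are finite chains, and their intensity is $\sum_{n\ge0}\sigma Q^n=\mu$. Their total mass is $\|\sigma\|\le a+\delta$. $\square$

**Theorem 4.2.** *For every non-atomic $F$ on $R^d$, $K_-(F,L)=e(F,L)$.*

**Proof.** A chain $W$ has $k(W)=1$. Apply Lemmas 4.1 and 2.1, and then (1.1). $\square$

## 5. Faces and Stute's condition

From now on $S=C$, and we drop $C$ from the notation.

A Borel set $B$ is *$j$-split* if there is a Borel map $\pi$ from $B$ to the $j$-flats, with $x\in\pi(x)$, having the following property: whenever $x\in B$ is a convex combination of points $y_l\in B$ with positive coefficients, $\pi(y_l)=\pi(x)$ for every $l$. The level sets of $\pi$ are the *fibers*. A subset of $B$ is free if its intersection with each fiber is free. In particular, $0$-split sets are free. Every Borel set is $d$-split, and Borel subsets of $j$-split sets are $j$-split.

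We give the closed convex sets the Fell topology.

**Lemma 5.1.** *Let $B$ be $j$-split, and let $H\mapsto A_H\subset H$ be a Borel choice of closed convex sets. Then $\{x\in B:x\in\partial_{\pi(x)}A_{\pi(x)}\}$ is the union of sets $B^0,\dots,B^{j-1}$, where $B^i$ is $i$-split.*

**Proof.** Let $\pi'(x)$ be the affine hull of the face of $A_{\pi(x)}$ which has $x$ in its relative interior. Let $B^i$ be the set where $\pi'(x)$ has dimension $i$.

These objects are Borel. Indeed, $\pi'(x)$ is the unique flat $G$ of greatest dimension for which $A_{\pi(x)}$ contains a ball of $G$ about $x$, and containing such a ball of radius $1/m$ is a closed condition on $(A,x,G)$.

If $x\in B^i$ is a positive convex combination of points $y_l\in B^i$, then the $y_l$ lie in the same fiber of $\pi$ as $x$, and hence in the face of $x$. Their own faces have the same dimension as this face, so they coincide with it. $\square$

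**Lemma 5.2.** *For some $j\le d-2$ there is a $j$-split set of $F$-measure at least $K_+(F)/(2d-2)$.*

**Proof.** Take a peripheral $F|B$ of mass $K_+(F)$. It is carried by some $\partial A$, which Lemma 5.1 divides into $B^0,\dots,B^{d-1}$. The last set has only countably many fibers, namely the relative interiors of the $(d-1)$-dimensional faces of $A$. In the hyperplane $H$ of each such face, the measure is carried by some $\partial_HA_H$. A second application of the lemma therefore divides $B^{d-1}$, up to an $F|B$-null set, into $d-1$ split sets of dimension at most $d-2$. There are $2d-2$ sets in all. $\square$

Stute's condition $e(F)=0$ is necessary for the Glivenko–Cantelli theorem. The next result identifies the property to which it is equivalent.

**Theorem 5.3.** *There is an $F$-sequence with $K(X)=0$ if and only if $e(F)=0$. The sequence can be taken to be mixing in the sense of ergodic theory.*

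**Proof.** Necessity follows from (1.1). Suppose that $e(F)=0$. Inside any Borel set of positive measure, choose a $j$-split set $B$ of positive measure with $j$ least. Then $j\ge1$. Let $\mu_H$ be the conditional laws of $F|B$ given $\pi=H$.

For almost every $H$, the law $\mu_H$ vanishes on $\partial_HA$ for all closed convex $A\subset H$. Otherwise the selection theorem and Lemma 5.1 would give a split subset of positive measure and smaller dimension. Thus $\mu_H$ is non-atomic, and $K_+(\mu_H)=0$ by Theorem 3.1. Exhausting $F$ by countably many disjoint sets $B$ of this kind, we obtain
$$F=\int\mu_z\,\rho(dz),$$
where $\rho$ is a probability measure and each $\mu_z$ is non-atomic with $K_+(\mu_z)=0$.

We now use a random walk in random scenery, as in [13]. Let $(Z_s)$, indexed by the integers, be i.i.d. with law $\rho$, and let $(\sigma_i)$ be an independent simple random walk. Given these, let the $X_i$ be independent with laws $\mu_{Z_{\sigma_i}}$. The sequence is stationary, has marginal $F$, and has distinct terms. It is mixing, since two time intervals of fixed length use disjoint sites with probability tending to one as their separation grows.

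Let $g(m)$ be the mean of $k$ for $m$ independent points from $\mu_z$, averaged over $z$. By bounded convergence $g(m)=o(m)$, so for every $\delta>0$ there is an $M_\delta$ with $g(m)\le\delta m+M_\delta$. Grouping the observations by site gives
$$Ek(\{X_1,\dots,X_n\})\le\delta n+M_\delta E|\{\sigma_1,\dots,\sigma_n\}|=\delta n+o(n).\qquad\square$$

For example, let $F$ be uniform on the cylinder $\{x^2+y^2=1,\ 0\le z\le1\}$. A free set meets each ruling at most twice, so $e(F)=0$. Independent points lie on different rulings, so $K_+(F)=1$. Every value in $[0,1]$ is therefore a time constant. Since all planes are null, the remark at the end of Section 6 of [16], that the two sides of (1.1) then agree, does not extend to $R^3$.

## 6. A threshold for convex position

Must a rich set be a union of boundedly many free sets? Questions of this form are called Pisier type problems [9]. The weighted analogue for graphs, which compares the Hall ratio with the fractional chromatic number, has a negative answer [7]. We show that for convex position in $R^j$ the answer changes exactly at $\theta=1-1/j$.

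**Theorem 6.1.** *For $j\ge2$ and $n\ge1$ there are a finite set $P\subset R^j$ and a probability measure $m$ on $P$ such that*

(i) *more than $(1-1/j)|W|$ points of each nonempty $W\subset P$ are vertices of its convex hull;*

(ii) *every free subset of $P$ has measure at most $(j+1)/n$.*

**Proof.** Let $v_1,\dots,v_j$ be unit vectors forming a regular simplex in $R^{j-1}$. Then $\langle v_a,v_b\rangle=-1/(j-1)$ for $a\ne b$, and $\min_a\langle\alpha,v_a\rangle\le-|\alpha|/(j-1)$ for every $\alpha$. Put $r=1/(100j^2)$, so that $1/(j-1)-2r\ge1/j$.

For each word $w$ in the letters $1,\dots,j$, of length $0\le|w|<n$, define
$$\xi_w=\sum_{i=1}^{|w|}r^{i-1}v_{w_i},\qquad p_w=\big(\xi_w,\ |\xi_w|^2+3r^{2|w|}\big),\qquad m(p_w)=\frac{j^{-|w|}}n.$$
Let $P$ consist of these points, which we identify with their words.

Fix $w$, of length $l$, and make the affine change of coordinates
$$(\xi,h)\longmapsto\Big(r^{-l}(\xi-\xi_w),\ r^{-2l}\big(h-2\langle\xi_w,\xi\rangle+|\xi_w|^2\big)\Big).$$
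It takes $p_w$ to $(0,3)$. The new coordinates of another point $p_u$ satisfy
$$|\xi-v_a|\le2r,\quad0\le h\le2\qquad\text{if }u\text{ begins with }wa,\tag{6.1}$$
$$|\xi|\ge50j^2,\quad h\ge|\xi|^2\qquad\text{if }u\text{ does not begin with }w.\tag{6.2}$$
For (6.2), note that if the longest common initial segment of $u$ and $w$ has length $i<l$, then $|\xi_u-\xi_w|\ge r^i(1-4r)\ge r^{l-1}/2$.

Call $w\in W$ *full* if, for every letter $a$, some word of $W$ begins with $wa$. If this fails for a letter $a$, then the affine function $h-3-4j\langle v_a,\xi\rangle$ vanishes at $p_w$ and, by (6.1) and (6.2), is positive on the rest of $W$. Thus every word which is not full is a vertex. In the forest induced on $W$ by the prefix order, each full word has at least $j$ children. There are therefore fewer than $|W|/j$ full words, which proves (i).

Now let $W$ be free and let $w\in W$ be full. Some function $\langle\alpha,\xi\rangle+\beta(3-h)$ is positive on $W\setminus\{w\}$. Choose $a$ to minimize $\langle\alpha,v_a\rangle$. At a word of $W$ beginning with $wa$, (6.1) gives
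$$0<-|\alpha|/j+\beta(3-h),\qquad1\le3-h\le3.$$
Hence $\beta>0$ and $|\alpha|<3j\beta$. At any point satisfying (6.2), the function is then at most $\beta(3j|\xi|+3-|\xi|^2)<0$. It follows that every word of $W$ begins with $w$. Consequently $W$ has at most one full word.

A set with no full word satisfies $\sum j^{-|w|}\le j$. This follows by induction on $n$: the words with a given first letter contribute at most $1$, and if the empty word is present then one first letter is missing. Allowing for the one full word gives (ii). $\square$

For the converse we use convex layers. For any $P\subset R^j$ put $P^{(0)}=P$, and let $P^{(i+1)}$ consist of the points of $P^{(i)}$ which lie in the hull of its other points. Each layer $P^{(i)}\setminus P^{(i+1)}$ is free. Call $P$ *$h$-deep* if $P^{(h)}\ne\emptyset$. By Carathéodory's theorem and induction, each $x\in P^{(h)}$ belongs to $T^{(h)}$ for some $T\subset P$ with $|T|\le(j+2)^h$.

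The *type* of a point $z$ over a finite set $T$ is the list of pairs $(x,Y)$, with $x\in T$ and $Y\subset T$, for which $x\in\operatorname{conv}(Y\cup\{z\})$. For fixed $h$, an *$m$-tower* is a sequence of disjoint finite sets $T_1,\dots,T_{m+1}$ such that the first $m$ are $h$-deep, the last is a singleton, and for each $l\le m$ all points of $T_{l+1}\cup\dots\cup T_{m+1}$ have the same type over $T_l$.

**Lemma 6.2.** *The union of an $h$-tower in $R^j$ contains a nonempty set $W$ with*
$$\frac{k(W)}{|W|}\le1-\frac{h-1}{jh+1}.\tag{6.3}$$

**Proof.** Let $T$ be one of $T_1,\dots,T_h$, let $\Lambda_i=T^{(i)}\setminus T^{(i+1)}$, and let $z$ be a point from a later set of the tower. Choose $x_h\in\Lambda_h$.

Given $x_i\in\Lambda_i$ with $i\ge1$, follow the ray from $z$ through $x_i$ to its last point in $\operatorname{conv}\Lambda_{i-1}$. That point lies in a supporting hyperplane, so it is in the hull of at most $j$ points of $\Lambda_{i-1}$. Thus there is a set $Y_i\subset\Lambda_{i-1}$ with
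$$1\le|Y_i|\le j,\qquad x_i\in\operatorname{conv}(Y_i\cup\{z\}).\tag{6.4}$$
If $i>1$, choose $x_{i-1}\in Y_i$ and continue. Put $U=\{x_h\}\cup Y_h\cup\dots\cup Y_1$, so that $h<|U|\le jh+1$. Call the points of $U\setminus\{x_1,\dots,x_h\}$ leaves. By the condition on types, (6.4) holds for every later point $z$ of the tower.

We claim that a finite free set $I$ which contains a later point $z$ omits at least $h$ points of $U$. If $x_i\notin I$, assign $x_i$ to the index $i$. If $x_i\in I$, take a half-space which contains $x_i$ and no other point of $I$. It omits $z$, so by (6.4) it meets $Y_l$ whenever it contains $x_l$. It therefore contains $x_i,x_{i-1},\dots,x_l$ and a leaf in $Y_l$, for some $l\le i$. Assign this leaf to $i$; it is not in $I$. Two indices $i>i'$ cannot receive the same leaf, because the half-space of $x_i$ would then contain $x_{i'}\in I$. This proves the claim.

Let $W$ be the union of the $h$ sets $U$, so that $|W|\le h(jh+1)$. A free subset of $W$ omits at least $h$ points from each $U$, except possibly the last one which it meets. It therefore omits at least $h(h-1)$ points, and (6.3) follows. $\square$

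**Theorem 6.3.** *For $j\ge1$ and $\theta>1-1/j$ there is an $M=M(j,\theta)$ such that*

(i) *every $\theta$-rich subset of $R^j$ is a union of $M$ free sets;*

(ii) *every $\theta$-rich $j$-split set $B\subset R^d$ satisfies $F(B)\le Me(F)$.*

**Proof.** Choose $h$ so that the right side of (6.3) is less than $\theta$. A $\theta$-rich subset of a $j$-flat then contains no $h$-tower. Put $s=(j+2)^h$, let $\tau$ bound the number of possible types over an $s$-tuple, and define
$$M_0=0,\qquad M_m=h+s+\tau M_{m-1},\qquad M=M_h.$$

For (i), we show that a set $P$ which is not a union of $M_m$ free sets contains an $m$-tower. For $m=0$ this says that $P$ is nonempty. For $m\ge1$ the set $P$ is $h$-deep, since otherwise it is a union of $h$ layers. Choose an $h$-deep $T_1\subset P$ with at most $s$ points, and divide $P\setminus T_1$ according to type over $T_1$. One of the classes is not a union of $M_{m-1}$ free sets. By induction it contains an $(m-1)$-tower, which we place after $T_1$.

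For (ii), we show that if $P\subset B$ is Borel and $F(P)>M_me(F)$, then some fiber of $P$ contains an $m$-tower. Again the case $m=0$ is trivial. Select an $h$-deep $s$-tuple, with repetitions allowed, in each fiber of $P$ which contains one. After discarding a null union of fibers, the selection and its domain are Borel.

Layers of a split set are formed fiber by fiber. The fibers without such a tuple therefore make up $h$ measurable free sets. The selected points make up $s$ free sets, each having at most one point in every fiber. Divide the remaining points into $\tau$ Borel sets according to their type over the tuple of their own fiber. One of these sets has measure greater than $M_{m-1}e(F)$. By induction one of its fibers contains an $(m-1)$-tower, and we prefix the tuple selected for that fiber. $\square$

## 7. Four or more dimensions

**Theorem 7.1.** *Let $d\ge4$ and $\theta_d=(d-3)/(d-2)$.*

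(i) *For every $\varepsilon>0$ there is a compactly supported $F$, vanishing on all hyperplanes, such that $e(F)\le\varepsilon$ and $K(X)\ge\theta_d$ for every $F$-sequence. Indeed, the convex hull of any $n$ distinct points of its support has at least $\theta_dn$ vertices.*

(ii) *For every $\theta>\theta_d$ there is a constant $M'=M'(d,\theta)$ such that all non-atomic $F$ satisfy*
$$K_-(F)\le\theta+M'e(F).$$

*Consequently (1.2) holds.*

**Proof.** For (i), apply Theorem 6.1 with $j=d-2$, so that every free subset of $P$ has measure at most $\varepsilon$. Place $P$ in the last $d-2$ coordinates of $R^d$. Let $F$ be the law of
$$(t,t^2,\dots,t^d)+p,$$
where $t$ is uniform on $[0,1]$ and $p$ is independent with law $m$. A hyperplane meets each translate of the moment curve in at most $d$ points, so it is null.

The first two coordinates lie on a parabola. The support is therefore $(d-2)$-split, its fibers being the translates of $P$ obtained by fixing $t$. A free set has conditional measure at most $\varepsilon$ in every fiber, so $e(F)\le\varepsilon$. For a finite subset $W$ of the support, each vertex of the part of $W$ in one fiber is a vertex of $W$. Summing Theorem 6.1(i) over the fibers completes the proof of (i).

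For (ii), we may assume $\theta<1$. Lemmas 2.1 and 2.2 give a $\theta$-rich set $B$ with $K_-(F)\le\theta+F(B)$. If $F(B)>0$, then the normalized restriction of $F$ to $B$ has $K_+\ge\theta$. By Lemma 5.2, $B$ contains a $j$-split set $B'$, with $j\le d-2$, such that
$$F(B')\ge\frac{\theta F(B)}{2d-2}.$$
If $j=0$, then $F(B')\le e(F)$. Otherwise $\theta>1-1/j$, and Theorem 6.3(ii) gives $F(B')\le M(j,\theta)e(F)$. In both cases (ii) follows. $\square$

## 8. Three dimensions

In $R^3$ the fibers supplied by Lemma 5.2 are collinear, and Lemma 4.1 covers each split set efficiently. The gap now has a different cause: one sequence may be unable to cover several overlapping split sets efficiently at the same time.

**Theorem 8.1.** *Every non-atomic $F$ on $R^3$ satisfies $K_-(F)\le6\sqrt{e(F)}$. For each integer $N\ge2$ there is a non-atomic $F$ on $R^3$ with*
$$e(F)\le16/N^2,\qquad K_-(F)\ge1/(2N).$$

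Taking $N=\lceil4/\sqrt\varepsilon\,\rceil$ gives (1.3).

**Proof of the upper bound.** If $B$ is $0$-split, then $c(F|B)\le e(F)$. If $B$ is $1$-split, order each fiber lexicographically and make points of different fibers incomparable. Antichains in $B$ are free, while chains are collinear and have $k\le2$. Lemma 4.1 gives $c(F|B)\le2e(F)$.

Given $\delta>0$, remove disjoint $0$-split or $1$-split sets of measure greater than $\delta$ for as long as possible. At most $1/\delta$ sets are removed. The remaining measure $\mu$ satisfies $c(\mu)\le4\delta$, by Lemmas 2.1 and 5.2 applied to its normalization. Thus
$$K_-(F)\le4\delta+2e(F)/\delta,$$
and we let $\delta\downarrow\sqrt{e(F)}$. $\square$

The example lies on the $N^2$ curves in which two families of $N$ convex cylinders meet. The curves stand over a stretched planar grid; for the scarcity of convex chains in suitable grids, compare [5].

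For $1\le i,j\le N$ put $a_j=-(2N)^{j-N}$ and $s_i=i/(10N)$. Let
$$u_j(z)=z^2+\sum_{m\ge0}\frac{\omega_{jm}z^m}{10\,m!},\qquad|\omega_{jm}|<1.$$
On $[0,1]$ we have $|u_j|\le3$, $|u_j'|\le3$ and $1\le u_j''\le3$. For $0<\eta<1/10$ define
$$x_j(z)=a_j+\eta u_j(z),\qquad t_{ij}(z)=z-s_ix_j(z),$$
$$\gamma_{ij}(z)=\big(x_j(z),\ i+\eta^2t_{ij}(z)^2,\ z\big),\qquad0\le z\le1.$$
We take $\eta$ small enough that these curves are disjoint for all choices of the coefficients. Let $F$ be the law of $\gamma_{ij}(z)$ when $i,j,z$ are independent and uniform.

The curve $\gamma_{ij}$ lies on the *column cylinder* $x=x_j(z)$, whose rulings we label $(j,z)$. It also lies on the *row cylinder* $y=i+\eta^2(z-s_ix)^2$, whose rulings we label $(i,t)$, with $t=z-s_ix$. Each cylinder has a strictly convex cross-section. Points on distinct rulings of one cylinder therefore form a free set.

Form a bipartite graph whose vertices are the rulings, and in which the point $\gamma_{ij}(z)$ is an edge joining $(j,z)$ to $(i,t_{ij}(z))$.

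**Lemma 8.2.** *For each such $\eta$, the coefficients can be chosen so that the graph becomes a forest after deletion of an $F$-null set of edges. For this choice $K_-(F)\ge1/(2N)$.*

**Proof.** Take the $\omega_{jm}$ independent and uniform on $(-1,1)$. A cycle has distinct column vertices $(j_1,z_1),\dots,(j_q,z_q)$, with $q\ge2$, and row indices $i_1,\dots,i_q$ such that
$$t_{i_lj_l}(z_l)=t_{i_lj_{l+1}}(z_{l+1}),\qquad1\le l\le q,\tag{8.1}$$
where $j_{q+1}=j_1$ and $z_{q+1}=z_1$. Also $i_1\ne i_2$, because the two edges at $(j_2,z_2)$ are distinct.

Fix the indices and $z_1$. Every $t_{ij}$ has positive derivative on $(-1,2)$. On the open set of coefficients for which solutions in this interval exist, (8.1) therefore determines $z_2,\dots,z_{q+1}$ successively, and they are smooth functions of any finite set of coefficients.

Suppose that for some coefficients these numbers form a cycle. Choose a polynomial $v$ with $v(z_2)=1$ which vanishes at every other $z_l$ having $j_l=j_2$. Replace $u_{j_2}$ by $u_{j_2}+\lambda v$, and let a dot denote the total derivative at $\lambda=0$. With $x=x_{j_2}(z_2)$, the first equation of (8.1) and the definition of $x$ give
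$$\dot z_2=s_{i_1}\dot x,\qquad\dot x=\eta\big(u_{j_2}'(z_2)\dot z_2+1\big).$$
Hence $\dot x\ne0$. The left side of the second equation of (8.1) has derivative $(s_{i_1}-s_{i_2})\dot x\ne0$. The perturbation vanishes at all the other column vertices, so $\dot z_3,\dots,\dot z_{q+1}$ are successively nonzero. It follows that $\partial z_{q+1}/\partial\omega_{j_2m}\ne0$ for some $m$.

When the other coefficients are fixed, the values of $\omega_{j_2m}$ at which $z_{q+1}=z_1$ with nonzero derivative form a countable set. Summing over $m$ and over the indices, we see that a fixed column vertex lies on a cycle with probability zero. By Fubini's theorem there is a choice of coefficients for which almost no column vertex lies on a cycle. Delete the edges at the exceptional vertices.

Any $n$ remaining edges meet at least $n$ vertices. At least $n/(2N)$ of these vertices are rulings of one cylinder, and choosing one of the edges at each gives a free set. Thus $K(X)\ge1/(2N)$ for every $F$-sequence. $\square$

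**Lemma 8.3.** *If $\eta$ is sufficiently small in terms of $N$, then $e(F)\le16/N^2$ for all choices of the coefficients.*

**Proof.** Let $B$ be a free Borel set, and let $m_{ij}$ be the Lebesgue measure of $\{z:\gamma_{ij}(z)\in B\}$. Then $F(B)=N^{-2}\sum m_{ij}$. Each ruling contains at most two points of $B$. On $[0,1]$ the functions $t_{ij}$ take values in $[-0.03,1.13]$ and have derivative at least $0.97$. Hence
$$\sum_im_{ij}\le2,\qquad\sum_jm_{ij}\le3.$$
Let $Q=\{(i,j):m_{ij}\ge N^{-2}\}$. It is enough to show that $Q$ is covered by two rows and four columns, for then $\sum m_{ij}\le6+8+1$.

If this fails for arbitrarily small $\eta$, it fails along a sequence $\eta\to0$ with a fixed set $Q$. For $(i,j)\in Q$, choose three points of $B$ on $\gamma_{ij}$ whose parameters are separated by at least $N^{-2}/3$. The middle point is an extreme point of $\operatorname{conv}B$. It therefore maximizes $\alpha x+\beta y+\zeta z$ over $B$, for some unit vector $(\alpha,\beta,\zeta)$. Along the curve this function is, up to a constant,
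$$\zeta z+\alpha\eta u_j(z)+\beta\eta^2t_{ij}(z)^2.$$
Comparison with the two outer points gives $\zeta=O(\eta)$. The second divided difference at the three points is nonpositive, and $u_j''\ge1$, so $\alpha\le O(\eta)$. The implied constants depend only on $N$.

Passing to a subsequence, we find that each $(i,j)\in Q$ maximizes $\alpha a_{j'}+\beta i'$ over $(i',j')\in Q$, for some unit vector $(\alpha,\beta)$ with $\alpha\le0$. If $\alpha=0$, then $(i,j)$ is in the first or last row occupied by $Q$.

For each remaining member of $Q$, there is a line through $(i,a_j)$ which lies on or below all the points $(i',a_{j'})$ with $(i',j')\in Q$. These remaining points $(i,a_j)$ thus lie on the graph of one convex function. Suppose that three of them, with columns $j_1<j_2<j_3$, lie on one monotone part of the graph. Their rows are integers between $1$ and $N$, so convexity gives, for some $\lambda\in[1/N,1]$,
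$$a_{j_2}\le(1-\lambda)a_{j_1}+\lambda a_{j_3}\le a_{j_3}/N\le2a_{j_2}.$$
This is impossible, because $a_{j_2}<0$. Each of the two monotone parts therefore uses at most two columns. So $Q$ is covered by two rows and four columns, contrary to its choice. $\square$

Choosing $\eta$ by Lemma 8.3 and then the coefficients by Lemma 8.2 completes the proof of Theorem 8.1.

## REFERENCES

[1] Adams, T. M. and Nobel, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probability* **38** 1345–1367.

[2] Arlotto, A. and Steele, J. M. (2016). Beardwood–Halton–Hammersley theorem for stationary ergodic sequences: a counterexample. *Ann. Appl. Probability* **26** 2141–2168.

[3] Blum, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* **26** 527–529.

[4] Carroy, R., Miller, B. D. and Vidnyánszky, Z. (2020). On the existence of small antichains for definable quasi-orders. arXiv:2002.06433.

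[5] De Carufel, J.-L., Dumitrescu, A., Meulemans, W., Ophelders, T., Pennarun, C., Tóth, C. D. and Verdonschot, S. (2019). Convex polygons in Cartesian products. *Proc. 35th Symposium on Computational Geometry.*

[6] DeHardt, J. (1970). A necessary condition for Glivenko–Cantelli convergence in $E_n$. *Ann. Math. Statist.* **41** 2177–2178.

[7] Dvořák, Z., Ossona de Mendez, P. and Wu, H. (2020). 1-subdivisions, the fractional chromatic number and the Hall ratio. *Combinatorica* **40** 759–774.

[8] Elker, J., Pollard, D. and Stute, W. (1979). Glivenko–Cantelli theorems for classes of convex sets. *Adv. Appl. Probability* **11** 820–833.

[9] Erdős, P., Nešetřil, J. and Rödl, V. (1990). On Pisier type problems and results. *Mathematics of Ramsey Theory.* Springer, Berlin, 214–231.

[10] Fulkerson, D. R. (1956). Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. Amer. Math. Soc.* **7** 701–702.

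[11] Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

[12] Kellerer, H. G. (1984). Duality theorems for marginal problems. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **67** 399–432.

[13] Kesten, H. and Spitzer, F. (1979). A limit theorem related to a new class of self similar processes. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **50** 5–25.

[14] Nobel, A. B. (1995). A counterexample concerning uniform ergodic theorems for a class of functions. *Statist. Probability Letters* **24** 165–168.

[15] Rao, R. Ranga (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.

[16] Steele, J. M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probability* **6** 118–127.

[17] Stute, W. (1976). On a generalization of the Glivenko–Cantelli theorem. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **35** 167–175.

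[18] Talagrand, M. (1987). The Glivenko–Cantelli problem. *Ann. Probability* **15** 837–870.

[19] Vapnik, V. N. (1998). *Statistical Learning Theory.* Wiley, New York.
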